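# HOROCYCLES, PRODUCT VECTORS AND THE BEST POLYNOMIAL-TIME ACCURACY OF ONE NEURON UNDER RANDOMIZED ETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how well one horocycle neuron with monotone activation can be trained in polynomial time on worst-case noiseless data, assuming the randomized Exponential Time Hypothesis (ETH). Fix $R,\kappa,\epsilon>0$. Suppose that a sample in $\mathbf H^n$ lies within distance $R$ of the origin, and that a horocycle separates it with margin $\kappa/\sqrt n$. For large $n$, accuracy $\Phi(\kappa\coth R)-\epsilon$ is attainable, where $\Phi$ is the normal distribution function. Under randomized ETH, accuracy $\Phi(\kappa\coth R)+\epsilon$ is not. As a corollary, under the same hypothesis no polynomial-time algorithm guarantees even 51% on perfectly separable data. Two horocycle neurons with ELU activation fit the same data exactly in polynomial time.

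## 1 INTRODUCTION

Hyperbolic spaces are widely used to represent hierarchical data, and many classical learning tools now have hyperbolic versions. For the classical neuron there are two candidates. One has geodesic decision hypersurfaces (Ganea et al., 2018). The other is the horocycle neuron of Wang (2020), who proved that its finite sums are universal approximators. This paper asks how well a horocycle neuron can be trained.

We first fix notation. Let $(\cdot,\cdot)$ and $|\cdot|$ be the Euclidean inner product and norm, and let $\mathbf H^n=\{x\in\mathbf R^n:|x|<1\}$ be the Poincaré ball of curvature $-1$, with origin $o$. The horocycle neuron with activation $\rho$ is
$$x\mapsto\rho(\lambda\langle x,\omega\rangle_H+b),\qquad \langle x,\omega\rangle_H=\frac12\log\frac{1-|x|^2}{|x-\omega|^2},\qquad \omega\in S^{n-1},\ \lambda,b\in\mathbf R.\tag{1}$$
When $\rho$ is monotone, thresholding (1) labels a point by the side of a horocycle on which it lies. Wang (2020, §6.2) obtains strong results on subtree classification with one such neuron. There, however, $\omega$ is read off from the root of the subtree. Where $\omega$ has to be learned, that paper uses gradient steps on the sphere.

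For the classical neuron the constraint $|\omega|=1$ is harmless, because $\lambda\omega$ is an arbitrary vector. Linear programming therefore fits every separable sample. The same holds for geodesic hypersurfaces, which are hyperplanes in the Klein model. In (1) the constraint cannot be absorbed into $\lambda$, and we find its exact cost.

Consider samples of radius $R$ that a horocycle separates with margin $\kappa/\sqrt n$, with $R,\kappa$ fixed and $n$ large. Under randomized ETH, the supremum of the accuracies that a polynomial-time algorithm can guarantee with one thresholded monotone neuron is
$$\Phi(\kappa\coth R).\tag{2}$$
Theorem 2 gives the algorithm, and Theorem 3 gives the matching lower bound. As $\kappa\to0$, (2) tends to $1/2$, the accuracy of a coin toss (Corollary 1). The obstruction disappears with a second neuron (Theorem 2).

## 2 Related work

**Horocycle models** Wang (2020) and Sonoda et al. (2022) study what horocycle networks can represent. Fan et al. (2023) propose a horospherical support vector machine and state that Riemannian gradient descent finds its global optimum. Under randomized ETH, Corollary 1 shows that no method finds the hard-margin optimum in worst-case polynomial time. We know of no earlier bound on the accuracy of efficiently trained horocycle classifiers.

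**Hardness of weak learning** Finding a halfspace of accuracy $1/2+\epsilon$ is NP-hard when the best one has accuracy $1-\epsilon$ (Feldman et al., 2009; Guruswami & Raghavendra, 2009). Some noise is necessary there. Khot & Saket (2011) prove a noiseless result for intersections of two halfspaces. Our result is noiseless, concerns a single neuron, and is tight for every $\kappa$. Its hypothesis is stronger than theirs.

**Nonconvex problems on the sphere** Our hard samples encode a perceptron with negative margin. Montanari et al. (2021) study that model on random data. Jones & McPartlon (2020) prove constant-factor hardness for the related spherical discrepancy problem, where every constraint must be met. We need hardness even when almost half of the constraints may fail.

**Product vectors** We start from the hardness of finding a product vector in a subspace (Aaronson et al., 2009; Harrow & Montanaro, 2013). Barak et al. (2012) linked this problem to fourth moments, and Nualart & Peccati (2005) showed that small tensor contractions make a Gaussian polynomial nearly normal. We use both ideas. The new step is Lemma 1, which turns a product vector into a direction with an almost *nonnegative* marginal.

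## 3 Hyperbolic spaces and product vectors

This section collects the facts that we use. Section 4 needs only the first two paragraphs.

**Horocycles** Write $x=\tanh(r/2)\theta$, where $r=d_{\mathbf H^n}(o,x)$ and $\theta\in S^{n-1}$. The Busemann function is
$$B_\omega(x)=-2\langle x,\omega\rangle_H=\log\big(\cosh r-\sinh r\,(\theta,\omega)\big).\tag{3}$$
It is 1-Lipschitz, and $|B_\omega(x)-b|$ is the distance from $x$ to the horocycle $\{B_\omega=b\}$. The horoball $\{B_\omega<b\}$ is a Euclidean ball.

**Samples and classifiers** A *horocycle classifier* is a map $x\mapsto\sigma\operatorname{sgn}(B_\omega(x)-b)$, where $\sigma=\pm1$. A *sample* is a list of pairs $(x_j,y_j)\in\mathbf H^n\times\{\pm1\}$ with rational coordinates. Accuracy is the fraction of pairs labeled correctly. For $0<R\le\infty$ and $\kappa>0$, an *$(R,\kappa)$-sample* is one for which some $\sigma,\omega,b$ satisfy
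$$d_{\mathbf H^n}(o,x_j)\le R,\qquad \sigma y_j(B_\omega(x_j)-b)\ge\kappa/\sqrt n\qquad\text{for all }j.\tag{4}$$
We set $\coth\infty=1$. A training algorithm must return a classifier whose predictions can be evaluated in polynomial time. Our results hold however ties are broken.

**Randomized ETH** This hypothesis says that bounded-error randomized algorithms need time $2^{\Omega(k)}$ for 3-SAT with $k$ variables. By the sparsification lemma (Impagliazzo et al., 2001), it excludes time $2^{o(s)}$ for formulas with $s$ clauses.

**Product vectors** Tensors carry the Euclidean norm.

**Theorem 1** (Aaronson et al.; Harrow and Montanaro). *Fix $\delta>0$. From a 3-SAT formula with $s$ clauses one can compute, in time $\mathrm{poly}(d)$, a rational basis of a subspace $W\subset\mathbf R^d\otimes\mathbf R^d$, where $s\le d\le2^{\sqrt s\,\mathrm{polylog}\,s}$. It satisfies (Y) if the formula is satisfiable and (N) otherwise:*

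*(Y) $u\otimes u\in W$ for some unit vector $u\in\mathbf R^d$;*

*(N) $|(w,u\otimes u')|\le\delta|w||u||u'|$ for all $w\in W$ and $u,u'\in\mathbf R^d$.*

Those papers speak of quantum protocols. In A.4 we derive this real, rational form from their results.

## 4 Learning with one and two horocycle neurons

**Theorem 2.** *Fix $0<R\le\infty$ and $\kappa,\epsilon>0$. There are $n_0$ and randomized polynomial-time algorithms that, given an $(R,\kappa)$-sample with $n\ge n_0$, return each of the following with probability at least $2/3$:*

*(a) a horocycle classifier of accuracy at least $\Phi(\kappa\coth R)-\epsilon$;*

*(b) a thresholded sum of two ELU horocycle neurons of accuracy $1$;*

*(c) a thresholded sum of two ReLU horocycle neurons of accuracy at least $1-e^{-\kappa\sqrt n/2}$.*

The proof lets $\omega$ move inside the ball and then pushes it back to the sphere. The first step resembles the classical treatment of smallest separating circles (O'Rourke et al., 1986).

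### 4.1 A convex relaxation

We may assume that both labels occur. Put $D_z(x)=\cosh r-\sinh r\,(\theta,z)$. This is affine in $z$, has rational coefficients for rational $x$, and is positive when $|z|\le1$. Choose a rational $q$ with $(1-1/n)\kappa\le\sqrt n\log q\le\kappa$.

For each $\sigma=\pm1$, minimize $|z|^2$ over $(z,t)\in\mathbf R^n\times\mathbf R$ subject to
$$D_z(x_j)\ge qt\ \text{ if }\sigma y_j=1,\qquad D_z(x_j)\le t/q\ \text{ if }\sigma y_j=-1.\tag{5}$$
This convex quadratic program is solvable in polynomial time. By (3) and (4), $(\omega,e^b)$ is feasible for the correct $\sigma$. We thus find $\sigma,z,t$ satisfying (5) with $|z|\le1$, and then $t>0$.

### 4.2 Returning to the sphere

Choose a unit vector $\hat z$ with $z=|z|\hat z$. Let $\nu$ be a uniformly random unit vector orthogonal to $\hat z$, and set
$$\omega_\pm=z\pm\sqrt{1-|z|^2}\,\nu\in S^{n-1}.$$
If $\theta_\perp$ is the part of $\theta$ orthogonal to $\hat z$, then (3) gives
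$$e^{B_{\omega_\pm}(x)}=D_z(x)\big(1\mp(v(x),\nu)\big),\qquad v(x)=\frac{\sqrt{1-|z|^2}\,\tanh r}{1-\tanh r\,(\theta,z)}\,\theta_\perp.\tag{6}$$
By Cauchy–Schwarz, $\sqrt{1-|z|^2}\,|\theta_\perp|+|(\theta,z)|\le1$. Hence $|v(x)|\le\tanh r\le\tanh R$.

**One neuron** Take the classifier $\sigma\operatorname{sgn}(B_{\omega_+}-\log t)$. By (5), (6) and $q-1\ge1-1/q$, it is correct at $x_j$ whenever $\sigma y_j(v(x_j),\nu)<1-1/q$. This has probability at least
$$\Pr[\nu_1\tanh R<1-1/q],$$
where $\nu_1$ is one coordinate of a uniform point of $S^{n-2}$. As $n\to\infty$, $\sqrt n\,\nu_1$ tends in law to a standard normal, and $\sqrt n(1-1/q)\to\kappa$.

So for large $n$ the expected accuracy is at least $\Phi(\kappa\coth R)-\epsilon/2$. Accuracy is at most $1$, so one trial achieves (a) with probability at least $\epsilon/2$. We keep the best of $O(1/\epsilon)$ trials.

**Two neurons** Take $c\ge\max_jd_{\mathbf H^n}(o,x_j)$, so that $|B_{\omega_\pm}(x_j)|\le c$. ELU equals $e^u-1$ for $u\le0$. Thus, on the sample,
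$$\mathrm{ELU}(B_{\omega_+}-c)+\mathrm{ELU}(B_{\omega_-}-c)=2e^{-c}D_z-2.$$
By (5), the threshold $2e^{-c}t-2$ separates the labels. This proves (b). Similarly,
$$\mathrm{ReLU}(B_{\omega_+}+c)+\mathrm{ReLU}(B_{\omega_-}+c)=2c+2\log D_z+\log\big(1-(v,\nu)^2\big).$$
With threshold $2c+2\log t$, an error at $x_j$ requires $(v(x_j),\nu)^2\ge1-q^{-2}$. By the standard bound on spherical caps, this has probability at most
$$2e^{-(n-1)(1-q^{-2})/2}=e^{-(1-o(1))\kappa\sqrt n}.$$
Markov's inequality proves (c). The estimates leave room to compute $\omega_\pm$ and the thresholds to polynomially many bits. □

## 5 The limit of one neuron

The following theorem shows that Theorem 2(a) is optimal.

**Theorem 3.** *Assume randomized ETH. Fix $0<R\le\infty$, $\kappa,\epsilon>0$ and $0<\zeta<1$. No randomized algorithm that runs in time $\exp(O((\log\Lambda)^{2-\zeta}))$ on inputs of bit length $\Lambda$ returns, for every $(R,\kappa)$-sample and with probability at least $2/3$, a horocycle classifier of accuracy at least $\Phi(\kappa\coth R)+\epsilon$. In particular, no polynomial-time algorithm does so.*

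We outline the argument here, and give the full proof in A.1–A.3. The main step is the next lemma.

**Lemma 1.** *For $0<\eta<1/2$ there are $\delta,d_0,C>0$ with the following property. Given a rational basis of $W\subset\mathbf R^d\otimes\mathbf R^d$ with $d\ge d_0$, one can sample in polynomial time a random vector $A\in\mathbf R^n$, $d\le n\le d^C$, with mean zero and identity covariance, such that:*

*(i) under (Y), some $\omega^*\in S^{n-1}$ satisfies $(A,\omega^*)\ge-\eta$ always;*

*(ii) under (N), $|\Pr[(A,\omega)\le t]-\Phi(t)|\le\eta$ for all $\omega\in S^{n-1}$ and $t\in\mathbf R$, and $\Pr\big[\big||A|/\sqrt n-1\big|>\eta/2\big]\le\eta$.*

Sampling is meant to any inverse-polynomial precision, with exponentially small failure probability.

We place the two classes on concentric spheres of nearly equal radii, giving a point with label $y$ the direction $-yA/|A|$. For a suitable $b_0$, its signed margin satisfies
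$$\sqrt n\;y\,(B_\omega(x)-b_0)\approx\kappa+\tanh R\cdot(A,\omega).$$
Under (Y), the direction $\omega^*$ keeps almost the whole margin at every point. Under (N), every direction adds nearly Gaussian noise of standard deviation $\tanh R$, which leads to (2). The precise statement follows.

**Lemma 2.** *Fix $0<R<\infty$ and $\kappa,\epsilon>0$. Let $\eta$ be sufficiently small, then let $n$ be sufficiently large, and take $A$ from Lemma 1. One can sample in polynomial time a labeled point of $\mathbf H^n$ such that:*

*(i) under (Y), every list of draws is an $(R,\kappa)$-sample, with $\sigma=1$ and fixed $\omega,b$;*

*(ii) under (N), every horocycle classifier is correct with probability at most $\Phi(\kappa\coth R)+\epsilon/4$.*

Letting $\kappa$ be small gives

**Corollary 1.** *Assume randomized ETH, and fix $R,\epsilon>0$. There is $\kappa>0$ such that no randomized polynomial-time algorithm finds, with probability at least $2/3$, a horocycle classifier of accuracy $1/2+\epsilon$ on every $(R,\kappa)$-sample. This remains true under the promise that the separating horoball does not contain the origin.*

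That promise is the restriction made by Fan et al. (2023). Since Lemma 2 concerns a distribution, Theorem 3 also holds for test accuracy, when the learner may draw as many examples as its running time allows.

## 6 Conclusion

Under randomized ETH, the best worst-case polynomial-time accuracy of one monotone horocycle neuron on $(R,\kappa)$-samples of large dimension is $\Phi(\kappa\coth R)$. No better optimizer on the sphere can improve this guarantee, whereas a second neuron can. The hard samples are artificial and high-dimensional, so they do not conflict with good results on low-dimensional embeddings. Our reduction from $W$ takes randomized polynomial time. Hence a proof that distinguishing (Y) from (N) is NP-hard for every $\delta$ would give the polynomial-time statements under $\mathrm{NP}\not\subseteq\mathrm{BPP}$. We leave open whether that weaker hypothesis suffices.

## A Appendix

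### A.1 Proof of Lemma 1

**Parameters** Take an integer $L\ge32/\eta^3$, then an even $K$ with $L/(2^{K/2}-1)\le\eta^2$. Put $d_0=16/\eta^3$. We choose $\delta$ below, depending only on $K$.

**Construction** Let $W_1=\mathbf R^d$. For $2\le j\le K$, let $W_j$ be the space of symmetric tensors in $W\otimes(\mathbf R^d)^{\otimes(j-2)}$. Linear algebra gives bases of these spaces in time $d^{O(K)}$.

Let $g$ be a standard Gaussian vector in $\mathbf R^d$. Define the symmetric Hermite tensors by
$$e^{(g,u)-|u|^2/2}=\sum_{j\ge0}\frac{(\mathrm{He}_j(g),u^{\otimes j})}{j!}.$$
We use the diagram formula (Janson, 1997, Ch. 3). For symmetric tensors $T_i$ of orders $j_i$, it expresses $\mathbb E\prod_i(\mathrm{He}_{j_i}(g),T_i)$ as a sum over the perfect matchings of their indices that never pair two indices of the same factor. Each matching contributes the corresponding contraction.

Identify $\bigoplus_{j=1}^KW_j$ isometrically with $\mathbf R^n$. Let $P_j$ be the orthogonal projection onto $W_j$, and put
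$$a(g)=\bigoplus_{j=1}^K\frac{P_j\mathrm{He}_j(g)}{\sqrt{j!}},\qquad A=\frac1{\sqrt L}\sum_{i=1}^La(g_i),$$
with independent $g_i$. By the diagram formula with one and two factors, $a$ and $A$ have mean zero and identity covariance.

**The case (Y)** Here $u^{\otimes j}\in W_j$, and $(\mathrm{He}_j(g),u^{\otimes j})$ is the $j$-th Hermite polynomial of $(g,u)$. So every polynomial in $(g,u)$ of degree at most $K$, mean zero and variance one equals $(a(g),\omega^*)$ for a unit vector $\omega^*$. Write $m_k=\mathbb E(g,u)^k$ and take
$$(a(g),\omega^*)=\frac{(g,u)^K-m_K}{\sqrt{m_{2K}-m_K^2}}.$$
We have $(g,u)^K\ge0$ and
$$\frac{m_{2K}}{m_K^2}=\prod_{i=1}^{K/2}\frac{K+2i-1}{2i-1}\ge2^{K/2}.$$
Therefore $(a,\omega^*)\ge-(2^{K/2}-1)^{-1/2}$, and so $(A,\omega^*)\ge-\eta$.

**Contractions in the case (N)** Let $T\in W_j$ and $1\le k<j$. Let $X,Y$ be tensors of orders $k$ and $j-k$. Fix the first $k-1$ indices $I$ and the last $j-k-1$ indices $J$. This leaves vectors $X_I,Y_J\in\mathbf R^d$ and a slice $T_{IJ}$, which lies in $W$ by symmetry. By (N) and Cauchy–Schwarz,
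$$|(T,X\otimes Y)|\le\delta\sum_{I,J}|T_{IJ}||X_I||Y_J|\le\delta|T||X||Y|.\tag{7}$$
Thus $T$, viewed as a $d^k\times d^{j-k}$ matrix, has operator norm at most $\delta|T|$.

**Fourth moments** Let $\omega=(T_1,\dots,T_K)$ be a unit vector, and expand $\mathbb E(a,\omega)^4$ by the diagram formula. Each matching defines a multigraph on the four factors, with no isolated vertex. The disconnected graphs split into two pairs. Together they contribute $3(\mathbb E(a,\omega)^2)^2=3$.

In a connected graph, some tensor $T$ has two distinct neighbors. Contract it with one of them, $T'$, along all their shared indices. These form a nonempty proper subset of the indices of $T$, so by (7) the result has norm at most $\delta|T||T'|\le\delta$. Now contract with the other two tensors in turn. By Cauchy–Schwarz, neither step increases the norm.

Each connected term is therefore at most $\delta$ in absolute value. Their number is bounded by some $C_K$ that depends only on $K$. Taking $\delta=1/C_K$ gives
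$$\mathbb E(a,\omega)^4\le4\qquad\text{for all }\omega\in S^{n-1}.\tag{8}$$

**Averaging** By (8), $\mathbb E|(a,\omega)|^3\le2$. The Berry–Esseen theorem gives
$$|\Pr[(A,\omega)\le t]-\Phi(t)|\le2/\sqrt L\le\eta.$$
Applying (8) to the coordinates gives $\mathbb E|a|^4\le4n^2$. By independence,
$$\mathbb E|A|^4=\frac{\mathbb E|a|^4}L+\Big(1-\frac1L\Big)(n^2+2n),$$
and hence
$$\mathbb E\Big(\frac{|A|^2}n-1\Big)^2\le\frac4L+\frac2n\le\frac{\eta^3}4.$$
Since $|t-1|\le|t^2-1|$ for $t\ge0$, Chebyshev's inequality finishes the proof. □

### A.2 Proof of Lemma 2

**Construction** Put $\gamma=(\kappa+4\eta)/\sqrt n$ and $r_1=R-1/n$. Define $b_0$ and $r_{-1}>0$ by
$$\log\cosh r_y=b_0+y\gamma,\qquad y=\pm1.$$
This is possible for large $n$. As $n\to\infty$, we have $b_0\to\log\cosh R>0$ and $\tau_y:=\tanh r_y\to\tau:=\tanh R$.

Draw $A$ and an independent uniform sign $y$. Keep the draw if $\big||A|/\sqrt n-1\big|\le\eta/2$, and discard it if this quantity exceeds $\eta$. In between either choice is allowed, so finite precision suffices.

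For a discarded draw, output $(o,-1)$. For a kept draw, output $(x,y)$, where $x$ is a rational point within hyperbolic distance $1/n$ of $-y\tanh(r_y/2)A/|A|$. All outputs lie within distance $R$ of $o$. By (3), a kept draw satisfies, for every $\omega$,
$$\Big|\,y(B_\omega(x)-b_0)-\gamma-y\log\Big(1+y\tau_y\frac{(A,\omega)}{|A|}\Big)\Big|\le\frac1n.\tag{9}$$

**The case (Y)** A kept draw has $\tau_y(A,\omega^*)/|A|\ge-2\eta/\sqrt n$. The function $w\mapsto y\log(1+yw)$ is increasing on $(-1,1)$, with value $0$ and derivative $1$ at zero. So for large $n$, (9) gives
$$y(B_{\omega^*}(x)-b_0)\ge\gamma-\frac{3\eta}{\sqrt n}-\frac1n\ge\frac\kappa{\sqrt n}.$$
The pair $(o,-1)$ has margin $b_0\ge\kappa/\sqrt n$. This proves (i).

**The case (N)** Fix $\sigma,\omega,b$. Put $Z=(A,\omega)$ and $\beta=\sqrt n(b-b_0)$. By Lemma 1 and Chebyshev's inequality, with probability at least $1-2\eta$ the draw is kept and $|Z|\le\eta^{-1/2}$. On this event $|\sqrt n/|A|-1|\le2\eta$. Expanding the logarithm in (9) gives, uniformly in $\omega$,
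$$\big|\sqrt n\,y(B_\omega(x)-b_0)-\kappa-\tau Z\big|\le4\eta+2\sqrt\eta+o(1)\le7\sqrt\eta.$$

A correct prediction requires $\sigma y(B_\omega(x)-b)\ge0$. On the event above, this implies
$$-\sigma Z\le k-\sigma y\beta/\tau,\qquad k=(\kappa+7\sqrt\eta)/\tau>0.$$
Apply Lemma 1(ii) to the direction $-\sigma\omega$, and recall that $y$ is independent of $A$. The probability of a correct prediction is at most
$$3\eta+\tfrac12\big(\Phi(k+\beta/\tau)+\Phi(k-\beta/\tau)\big)\le3\eta+\Phi(k).$$
The last step holds because $\Phi'(k+t)\le\Phi'(k-t)$ for $t\ge0$. The right side tends to $\Phi(\kappa\coth R)$ as $\eta\to0$, which proves (ii). □

### A.3 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* The case $R=\infty$ follows from that of a large finite $R$, with $\epsilon/2$ in place of $\epsilon$. So let $R<\infty$, and put $\alpha=\Phi(\kappa\coth R)$. Take $\eta$ from Lemma 2 and $\delta$ from Lemma 1.

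Given a formula with $s$ clauses, $s$ large, construct $W$ by Theorem 1. Draw $m=\lceil C'n/\epsilon^2\rceil$ labeled points by Lemma 2.

Horoballs are Euclidean balls, so the sets $\{(x,y):\sigma y(B_\omega(x)-b)\ge0\}$ have VC dimension $O(n)$. For a large constant $C'$, the VC uniform convergence theorem shows that, with probability at least $0.99$, all their empirical frequencies are within $\epsilon/4$ of their probabilities. If the formula is unsatisfiable, no horocycle classifier then has accuracy above $\alpha+\epsilon/2$. If it is satisfiable, we have an $(R,\kappa)$-sample.

Run the supposed algorithm for its allotted time and evaluate its output. Accept if it is a horocycle classifier whose accuracy exceeds a fixed rational in $(\alpha+\epsilon/2,\alpha+\epsilon)$. Satisfiable formulas are accepted with probability at least $2/3-o(1)$, and unsatisfiable ones with probability at most $0.01+o(1)$.

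The sample has bit length $\mathrm{poly}(d)$, so the total time is
$$2^{\sqrt s\,\mathrm{polylog}\,s}+\exp\big(s^{1-\zeta/2}\,\mathrm{polylog}\,s\big)=2^{o(s)}.$$
This contradicts randomized ETH. For test accuracy, answer the learner's requests by Lemma 2 and evaluate its output on fresh draws. □

*Proof of Corollary 1.* We may assume $R<\infty$. Choose $\kappa$ with $\Phi(\kappa\coth(R/2))\le1/2+\epsilon/2$. Run the reduction above with $R/2$ and $\epsilon/2$. If no label equals $1$, a constant classifier is perfect, and we accept.

Otherwise apply the Möbius translation that takes a sample point with label $1$ to $o$. It is rational and an isometry, so it preserves horocycles, margins and the best accuracy. The new sample has radius at most $R$. In the satisfiable case, points with label $1$ lie outside the separating horoball, and so the origin does too. The rest of the argument is unchanged. □

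### A.4 Derivation of Theorem 1

This section follows the ideas of Aaronson et al. (2009) and Harrow & Montanaro (2013), and we claim no novelty for it. The letters $c,C$ denote positive absolute constants that may change. We use three published results.

1. **Gap instances** (Aaronson et al., Lemma 12). In polynomial time, the formula can be turned into equations $\pm\xi_i\pm\xi_j\pm\xi_k\pm\xi_l=0$ in $N\le s\,\mathrm{polylog}\,s$ signs, each occurring at least once and at most $C$ times. A satisfiable formula gives a solvable system. Otherwise every sign vector violates a fraction $c$ of the equations.
2. **Product test** (Harrow & Montanaro, Theorem 1 and Lemma 2). On two copies of $(\mathbf C^N)^{\otimes\ell}$, let $Q=\prod_{i=1}^\ell(I+F_i)/2$, where $F_i$ swaps the two $i$-th factors. If the largest squared overlap of a unit vector $w$ with a unit product vector is $1-t$, then $|Q(w\otimes w)|^2\le1-11t/512$. Also, $|Q(w\otimes w')|^2$ is the average of $\operatorname{tr}(\varrho_S\varrho'_S)$ over $S\subset\{1,\dots,\ell\}$, where $\varrho_S,\varrho'_S$ are the reduced density matrices of $w,w'$.
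3. **Symmetric tensors** (Banach, 1938). The largest overlap of a symmetric tensor with a unit product vector is attained at some $v^{\otimes\ell}$.

**Construction** Let $U\subset\mathbf C^N$ be the solution space of the linear equations. Let $\Pi$ be the orthogonal projection onto the span of the vectors $e_i\otimes e_i-e_j\otimes e_j$, and let $\Pi_{ij}$ denote its action on tensor factors $i$ and $j$.

Put $\ell=\lceil\sqrt N\rceil+1$. Let $E$ be the space of symmetric tensors in $U^{\otimes\ell}$ killed by every $\Pi_{ij}$, with orthogonal projection $P$. Define
$$M=(P\otimes P)Q(P\otimes P).$$
This is a rational matrix with $0\le M\le I$. For a constant $h$, regard $M^{\otimes h}$ as acting on $\mathbf R^d\otimes\mathbf R^d$, $d=N^{\ell h}$. Let $W$ be its fixed space. We pad with zero coordinates if $d<s$.

If $\xi$ solves the system, then $u=(\xi/\sqrt N)^{\otimes\ell h}$ gives (Y). Assume from now on that the formula is unsatisfiable.

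**Distance from sign vectors** The equation matrix has bounded operator norm, so every sign vector has distance at least $c\sqrt N$ from $U$. For a unit $v\in U$, put
$$\mu=\frac1N\sum_iv_i^2,\qquad p=|\Pi(v\otimes v)|^2=\sum_i|v_i^2-\mu|^2\le1.$$
After multiplying $v$ by a phase, we have $\mu\ge0$. Choose signs $\xi_i$ with $|v_i-\sqrt\mu\,\xi_i|^2\le|v_i^2-\mu|$. Then $\Delta=|v-\sqrt\mu\,\xi|$ satisfies $\Delta^2\le\sqrt{Np}$. Also $\Delta\ge c\sqrt{N\mu}\ge c(1-\Delta)$. Hence $p\ge c/N$.

**Distance from $E$** Take the largest $k\in[2,\ell]$ with $\lambda:=\binom k2p\le1$. Either $k=\ell$ or $\lambda>1/3$, so $\lambda\ge c$.

Put $\psi=v^{\otimes\ell}$ and $G=\sum_{i<j\le k}\Pi_{ij}$. Then $\langle\psi,G\psi\rangle=\lambda$, and
$$\langle\Pi_{12}\psi,\Pi_{13}\psi\rangle=\sum_i|v_i^2-\mu|^2|v_i|^2\le p(\sqrt p+1/N).$$
Separating equal, disjoint and overlapping pairs, and using $k^2p\le4$, gives
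$$|G\psi|^2\le\lambda+\lambda^2+k^3p(\sqrt p+1/N)\le C.$$
Since $G\psi\perp E$, we get $\operatorname{dist}(\psi,E)\ge\lambda/|G\psi|\ge c$. By result 3, every unit vector of $E$ has squared overlap at most $1-c$ with every unit product vector.

**Amplification** Let $\operatorname{sep}(M)$ be the maximum of $\langle u\otimes u',M(u\otimes u')\rangle$ over complex unit vectors $u,u'$. By result 2 and Cauchy–Schwarz, $\operatorname{sep}(M)\le1-c$.

Each $(I+F_i)/2$ is a positive multiple of the average of $vv^*\otimes vv^*$ over unit vectors $v$. So $M=\sum_iX_i\otimes Y_i$ with $X_i,Y_i\ge0$. For such an operator and any $M'\ge0$,
$$\operatorname{sep}(M\otimes M')\le\operatorname{sep}(M)\operatorname{sep}(M').$$
This is the argument of Harrow & Montanaro's Lemma 7. Given unit vectors $u,u'$ on the two enlarged sides, let $\varrho_i,\varrho_i'\ge0$ be the partial traces of $(X_i\otimes I)uu^*$ and $(Y_i\otimes I)u'u'^*$ over the factors on which $M$ acts. The value of $M\otimes M'$ at $u\otimes u'$ is
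$$\sum_i\operatorname{tr}\big(M'(\varrho_i\otimes\varrho_i')\big)\le\operatorname{sep}(M')\sum_i\operatorname{tr}\varrho_i\operatorname{tr}\varrho_i'\le\operatorname{sep}(M')\operatorname{sep}(M).$$

Choose $h$ with $(1-c)^h\le\delta^2$. The orthogonal projection onto $W$ is at most $M^{\otimes h}$, and (N) follows. □
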